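# The Price of a Linear Decoder: Sharp Limits on the Covering Efficiency of Democratic Source Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vector quantizers that spend $R$ bits per dimension and reconstruct by applying a linear map to the received bits. The democratic source coding scheme of Saha, Pilanci and Goldsmith is of this type. Its guarantee on covering efficiency, the ratio of the worst-case error to the volume bound, is independent of the dimension $n$ but grows at least like $\sqrt R$. We determine how far this can be improved by changing the frame, the bit allocation and the encoder. In high dimension and for large $R$, the optimal efficiency is (i) $1+\frac{1+o(1)}{12R^3}$ when a short header, such as a quantized norm, may select the linear map, and (ii) $1+\frac{1+o(1)}{2R}$ without a header. Both lower bounds hold for all matrices and all encoders. Both are matched by constructions from random orthonormal frames with one bit per coefficient, and for fixed $R$ the first is approached with $O(n^2)$ operations. We also prove that linear decoders miss the Gaussian distortion-rate function at every positive rate.

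## 1 Introduction

In distributed optimization under a bit budget, a worker describes a vector in $\mathbb R^n$ to a server using $nR$ bits. Convergence guarantees depend on the quantizer through its *covering efficiency* $\rho\ge1$ [1, 2]. The unstructured coverings of Rogers [3] have $\rho\to1$. Saha, Pilanci and Goldsmith [1] proposed a structured alternative, **Democratic Source Coding (DSC)**. It expands the input in a Parseval frame, rounds each coefficient with a uniform quantizer, and decodes by one matrix multiplication. For a frame with aspect ratio $\lambda$ and upper Kashin constant $K_u$, their guarantee [1, Lemma 4] is
$$\rho_d=2^{1+R(1-1/\lambda)}K_u. \tag{1}$$
As we show in §2, this is at least $\sqrt R$ for every frame once $n\ge R$. We therefore ask: *How close to the volume bound can a quantizer come if its decoder has to remain linear?*

The levels of a $b$-bit uniform quantizer are the sums $\sum_{k=1}^b2^{-k}x_k$ with $x_k=\pm1$. Hence, given the transmitted norm, the DSC decoder is linear in the individual bits, for any integer allocation of bits to coefficients. This leads to codebooks of the form
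$$\mathcal C=\bigcup_{l=1}^{L}\big\{b_l+S_lx:\ x\in\{\pm1\}^N\big\},\qquad N=\lfloor nR\rfloor,$$
where $S_l\in\mathbb R^{n\times N}$ and $b_l\in\mathbb R^n$ are arbitrary. We call the index $l$ the *header*. The normalized covering radius and the covering efficiency are
$$d(\mathcal C)=\max_{\|y\|\le\sqrt n}\frac{\operatorname{dist}(y,\mathcal C)}{\sqrt n},\qquad \rho(\mathcal C)=(L2^N)^{1/n}\,d(\mathcal C).$$
We consider two settings:

1. **Short header:** $n^{-1}\ln L\to0$. This contains DSC and its near-democratic variant, with the quantized norm as the header.
2. **No header:** $L=1$. This contains frame quantizers with a preset dynamic range.

Let $\rho_{\rm hdr}(R)$ and $\rho_{\rm lin}(R)$ be the infima of $\liminf_{n\to\infty}\rho(\mathcal C_n)$ over sequences of codebooks in these two settings.

### 1.1 Our Contributions

(i) We prove $\rho_{\rm hdr}(R)=1+\frac{1+o(1)}{12R^3}$ as $R\to\infty$, and $\rho_{\rm hdr}(R)>1$ for every $R>0$ (Thm. 2). Equivalently, the least mean squared error of a linear decoder on a standard Gaussian source is $4^{-R}\big(1+\frac{1+o(1)}{6R^3}\big)$, and it always exceeds Shannon's $4^{-R}$.

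(ii) We prove $\rho_{\rm lin}(R)=1+\frac{1+o(1)}{2R}$ (Thm. 3).

(iii) We show that a header whose length does not depend on $n$, together with $O(n^2)$ operations, suffices to approach $\rho_{\rm hdr}(R)$ (Lemma 3).

(iv) The constructions rest on a rounding theorem for random orthonormal frames. It reaches the first-moment threshold, up to a factor $e^{3/R^4}$, simultaneously for all embeddings of bounded energy (Thm. 1).

### 1.2 Significance and Related Work

**Frame Quantization.** Quantizing Kashin embeddings goes back to Lyubarskii and Vershynin [4]. For $L=1$ and no offset, $d(\mathcal C)$ is the one-bit *synthesis distortion* of Chou and Güntürk [5], who describe understanding it as generally open. Thm. 3 gives its minimum over all frames at high rate, including the second-order term. To our knowledge, the only earlier high-rate lower bound valid for all frames and encoders is $\rho\ge1$, and no linear decoder was known to achieve $\rho\to1$.

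Shevchenko et al. [6] found the optimal Gaussian distortion of a linear decoder when the encoder has the form $\operatorname{sign}(By)$. It is $\frac{\pi/2-1}{R+\pi/2-1}$ for $R>1$. Thm. 2 removes the restriction on the encoder. Sparse regression codes [7] do attain Shannon's bound, but their decoder is linear in a much longer one-hot expansion of the message rather than in its bits.

| Scheme | Decoder | Covering efficiency |
|---|---|---|
| Rogers [3] | unstructured | $1+o_n(1)$ |
| Uniform scalar quantizer | linear | $\sqrt n$ |
| Beta duals of Gaussian frames [5] | linear | at most $\sqrt n\,2^{\eta R}$, for small $\eta$ and large $R$ |
| DSC [1] | linear with header | guarantee (1), which is at least $\sqrt R$ |
| **Thm. 3 (optimal)** | linear | $1+(1+o(1))/(2R)$ |
| **Thm. 2 (optimal)** | linear with header | $1+(1+o(1))/(12R^3)$ |

**Random Subset Sums and Spin Glasses.** Approximation by sums of random vectors is studied in [8, 9, 10]. The guarantee for all targets in [9] uses a number of vectors at least cubic in $n$. We need $N=\lfloor nR\rfloor$ and the precise constant in front of $2^{-R}$. Our rounding cost is a free energy of Thouless–Anderson–Palmer type [11]. To make the rounding theorem uniform, we borrow the idea of Subag [12] and Chen, Panchenko and Subag [13] that many nearly orthogonal replicas improve concentration.

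**Entropy and Convex Geometry.** The constant $1/12$ agrees with the fourth-cumulant term of the entropic central limit theorem [14]. That theorem concerns a fixed dimension, whereas we need a bound for all matrices with $N/n$ fixed. Our proof uses Marton's sequential coupling [15]. The lower bound in Thm. 3 adapts Ball's combination of Fourier inversion with the Brascamp–Lieb inequality [16].

## 2 High-Entropy Embeddings

Throughout, $\varepsilon=1/R$ and $\mathcal C(S)=\{Sx:x\in\{\pm1\}^N\}$. The letters $C,c$ denote absolute positive constants, and $\|\cdot\|$ is the Euclidean or operator norm. We write $G$ for a standard Gaussian vector, $\gamma$ for its law or density, $g,g'$ for independent standard Gaussian scalars, and $U$ for the uniform law on $\{\pm1\}^N$. The terms "w.h.p." and $o_n(1)$ refer to $n\to\infty$ at fixed $R$. Otherwise, apart from running times, $o(\cdot)$ and $O(\cdot)$ refer to $R\to\infty$, and the proofs assume that $R$ is large unless stated otherwise.

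A *Haar frame* $S$ consists of the first $n$ rows of a uniformly random $N\times N$ rotation. We use two standard facts.

**(F1) Concentration** [17, Ch. 5]. If $f$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\Pr(|f(S)-\mathbb Ef(S)|\ge t)\le2e^{-cNt^2/\Lambda^2}$. In particular, $\Pr(f\le a)\ge1/300$ implies $\mathbb Ef\le a+C\Lambda/\sqrt N$.

**(F2) Democratic embeddings** [18, 4]. For $R\ge2$, w.h.p. $\|S^\top z\|_1\ge c\sqrt N\|z\|$ for all $z$. By duality, every $z$ equals $Se$ for some $e$ with $\|e\|_\infty\le C\|z\|/\sqrt N$.

We first justify the claim about (1). In a Parseval frame with $N'=\lambda n$ columns, some column $s$ has $a=\|s\|^2\ge1/\lambda$. Write $s=Sx$ with $\|x\|_\infty\le K_u\sqrt{a/N'}$. The vector $S^\top s$ has squared norm $a$ and one entry equal to $a$, so
$$a\le\|S^\top s\|_1\|x\|_\infty\le\big(a+\sqrt{N'a(1-a)}\big)K_u\sqrt{a/N'}.$$
Thus $1/K_u\le n^{-1/2}+\sqrt{1-1/\lambda}$. Since $2^z\ge\max\{1,\sqrt z\}$ for $z\ge0$, we get $\rho_d\ge\sqrt R$ when $n\ge R$.

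We will choose embeddings by a criterion other than the $\ell_\infty$ norm. A sign with mean $t$ has entropy $\ln2-\phi(t)$, where
$$\phi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}=\frac{t^2}2+\frac{t^4}{12}+\frac{t^6}{30}+\frac{t^8}{56}+\cdots.$$

**Definition 1 (Rounding cost).** For $m\in[-1,1]^N$ with $\|m\|^2\le2n$, let
$$\Psi(m)=\frac1n\sum_{i=1}^N\phi(m_i)+\frac12\ln\Big(1-\frac{\|m\|^2}N\Big)+\frac{R-1}2\ln(1-\varepsilon).$$
Such an $m$ is an *admissible embedding* of $y$ if $Sm=y$.

The last term of $\Psi$ expands as
$$\frac{R-1}2\ln(1-\varepsilon)=-\frac12+\frac\varepsilon4+\frac{\varepsilon^2}{12}+\frac{\varepsilon^3}{24}+O(\varepsilon^4).\tag2$$

**Lemma 1 (Embeddings of all inputs).** *For a Haar frame and large $R$, w.h.p. every $y$ with $\|y\|\le\sqrt n$ has an admissible embedding with $\Psi(m)\le(1+o(1))\varepsilon/2$.*

**Lemma 2 (Embedding of a fixed input).** *For a Haar frame, large $R$ and fixed $y$ with $\|y\|=\sqrt n$, w.h.p. $y$ has an admissible embedding with $\Psi(m)\le\varepsilon^3/12+C\varepsilon^4$.*

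The proofs are in Apps. A and B. Both start from the near-democratic embedding $h=S^\top y$ of [1]. The first removes its large coordinates, as in the truncation method of [4]. The second adds a cubic correction that lies in $\ker S$.

## 3 Source Coding with Linear Decoders

### 3.1 Proposed Quantization Strategy

We give one bit to each coefficient, so the aspect ratio is about $R$. The encoder rounds an admissible embedding jointly, rather than coordinate by coordinate, to some $x\in\{\pm1\}^N$. The decoder outputs $Sx$.

**Theorem 1 (Uniform rounding).** *For a Haar frame and large $R$, w.h.p. every $m\in[-1,1]^N$ with $\|m\|^2\le2n$ satisfies*
$$\min_{x\in\{\pm1\}^N}\|S(x-m)\|\le\sqrt n\,2^{-R}\exp\big(\Psi(m)+3\varepsilon^4\big).$$

The proof is in App. C. Uniformity in $m$ is needed because the embeddings of §2 depend on $S$.

### 3.2 Optimal Covering Efficiency

Define the Gaussian distortion of linear decoders by
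$$D_{\rm lin}(R)=\inf_{n\ge1}\ \inf_{S\in\mathbb R^{n\times\lfloor nR\rfloor}}\ \frac1n\,\mathbb E\operatorname{dist}\big(G,\mathcal C(S)\big)^2 .$$

**Lemma 3 (Headers and Gaussian inputs).** *For every $R>0$, $\rho_{\rm hdr}(R)=2^R\sqrt{D_{\rm lin}(R)}$. Every larger efficiency is achieved, for all large $n$, with $L$ independent of $n$ and with $O(n^2)$ arithmetic operations for encoding and decoding.*

The proof is in App. D. It replaces shared randomness by a short list of rotations, in the spirit of Ahlswede's elimination technique [21].

**Theorem 2 (Optimal efficiency with a short header).** *For every $R>0$, $\rho_{\rm hdr}(R)>1$. As $R\to\infty$,*
$$\frac{1-o(1)}{12R^3}\ \le\ \ln\rho_{\rm hdr}(R)\ \le\ \frac1{12R^3}+\frac C{R^4}.$$

Informally, an efficient code must have nearly independent bits and a nearly Gaussian output. These two demands conflict, because independent signs create a negative fourth cumulant along every column. App. E quantifies the conflict.

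**Theorem 3 (Optimal efficiency without a header).** *As $R\to\infty$,*
$$\ln\rho_{\rm lin}(R)=\frac{1+o(1)}{2R}.$$
*The upper bound is attained w.h.p. by $\mathcal C(S)$ for a Haar frame $S$.*

The hard inputs here are sparse combinations of the columns with large coefficients. A column cannot supply a large multiple of itself, so the other columns must. The proof is in App. F.

## 4 Consequences for Optimization Algorithms

Consider smooth, strongly convex objectives on which unquantized gradient descent contracts by a factor $\sigma$. The error-feedback method of [2], on which the algorithm DGD-DEF of [1] is based, contracts by at most $\max\{\sigma,\rho2^{-R}\}$ with any rate-$R$ quantizer of covering efficiency $\rho$ [2, Thm. III.1]. For large $n$ and $R$, Lemma 3 and Thm. 2 replace the factor (1) in this guarantee by $1+\frac1{12R^3}+O(R^{-4})$. The decoder is still a matrix multiplication.

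Conversely, fix a horizon $T$. Suppose a deterministic protocol outputs an affine function of the bits it has received, as happens with uniform quantizers and preset ranges, step sizes and momentum. Its possible outputs then form a headerless codebook of rate $RT$. Over minimizers in the unit ball, its worst-case error is therefore at least $(\rho_{\rm lin}(RT)-o_n(1))2^{-RT}$. This bounds the prefactor and does not improve the known lower bound on the asymptotic contraction factor.

## 5 Conclusions

The linear decoder is not responsible for the growth of the DSC guarantee with $R$. Its exact high-rate cost is a relative error of $1/(12R^3)$ with a short header and $1/(2R)$ without one.

The constant in the $O(n^2)$ running time depends on $R$ and on the accuracy, and it includes an exhaustive search in a fixed block length. We do not have an efficient encoder for the headerless construction. The exact efficiencies at small rates, and the case of non-uniform scalar alphabets, remain open.

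## References

[1] R. Saha, M. Pilanci, A. J. Goldsmith, "Efficient randomized subspace embeddings for distributed optimization under a communication budget," arXiv:2103.07578.

[2] C.-Y. Lin, V. Kostina, B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508.

[3] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, 1963.

[4] Y. Lyubarskii, R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, 2010.

[5] E. Chou, C. S. Güntürk, "Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements," arXiv:1405.4628.

[6] A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," arXiv:2212.13468.

[7] R. Venkataramanan, A. Joseph, S. Tatikonda, "Lossy compression via sparse linear regression: Performance under minimum-distance encoding," arXiv:1202.0840.

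[8] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Struct. Algorithms*, 1998.

[9] L. Becchetti et al., "On the multidimensional random subset sum problem," arXiv:2207.13944.

[10] P. Turner, R. Meka, P. Rigollet, "Balancing Gaussian vectors in high dimension," *COLT*, 2020.

[11] D. J. Thouless, P. W. Anderson, R. G. Palmer, "Solution of 'Solvable model of a spin glass'," *Phil. Mag.*, 1977.

[12] E. Subag, "Free energy landscapes in spherical spin glasses," arXiv:1804.10576.

[13] W.-K. Chen, D. Panchenko, E. Subag, "The generalized TAP free energy," arXiv:1812.05066.

[14] S. Bobkov, G. Chistyakov, F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, 2013.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[16] K. Ball, "Volumes of sections of cubes and related problems," *Geometric Aspects of Functional Analysis*, 1989.

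[17] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge, 2019.

[18] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR*, 1977.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[21] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, 1978.

# Appendices

## A Proof of Lemma 1: Embeddings of All Inputs

Let $T=\ln^2R$ and $\mathcal W=\{w:\|w\|_\infty\le T\sqrt\varepsilon,\ \|w\|_4^4\le3\varepsilon n\}$. For fixed $y$ with $\|y\|=\sqrt n$, the vector $h=S^\top y$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^N$. By the law of large numbers, clipping it at $T\sqrt\varepsilon$ gives w.h.p. a point of $\mathcal W$ within distance $\sqrt{\varepsilon n}$ of $h$.

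The function $\operatorname{dist}(S^\top y,\mathcal W)$ is $\sqrt n$-Lipschitz in $S$. Apply (F1) on a $\sqrt{\varepsilon n}$-net of inputs, of size at most $(3\sqrt R)^n$. W.h.p., for every $y$ on the sphere there is $w\in\mathcal W$ with
$$\|h-w\|^2\le Cn\varepsilon\ln R.\tag3$$
Consequently $I=\{i:|h_i|>2T\sqrt\varepsilon\}$ has at most $s=\lceil Cn/\ln^3R\rceil$ elements.

The $s$-sparse unit vectors have an $\varepsilon$-net of size at most $(eN/s)^s(3R)^s\le e^{Cn/\ln^2R}$. Since $\mathbb E\|Su\|\le\sqrt{n/N}$ for unit $u$, (F1) shows that w.h.p. all these vectors satisfy $\|Su\|\le\omega:=(1+o(1))\sqrt\varepsilon$. Let $h_I$ be $h$ with its coordinates outside $I$ set to zero. From $\|h_I\|^2=\langle Sh_I,y\rangle$ we get $\|h_I\|\le\omega\sqrt n$ and $\|Sh_I\|\le\omega^2\sqrt n$.

By (F2), $Sh_I=Se$ with $\|e\|_\infty\le C\varepsilon^{3/2}$. Put $m=h-h_I+e$. Then $Sm=y$ and $\|m\|_\infty=o(1)$. Because $m-h\in\ker S$ is orthogonal to $h$,
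$$\|m\|^2=n+\|h_I-e\|^2\le n(1+\varepsilon+o(\varepsilon)).$$
Outside $I$ we have $|h_i-w_i|\le3T\sqrt\varepsilon$, so (3) gives $\sum_{i\notin I}(h_i-w_i)^4=o(\varepsilon n)$. Also $\|e\|_4^4\le Cn\varepsilon^5$. Hence $\|m\|_4^4\le(3+o(1))\varepsilon n$. Inputs inside the ball are handled by scaling $m$, which preserves all these bounds.

Finally, (2) and $\ln(1-q)\le-q$ give
$$\Psi(m)\le\frac{(1-\varepsilon)\|m\|^2}{2n}+(1+o(1))\frac{\|m\|_4^4}{12n}-\frac12+\frac\varepsilon4+O(\varepsilon^2)\le\frac\varepsilon2+o(\varepsilon).\qquad\blacksquare$$

## B Proof of Lemma 2: Embedding of a Fixed Input

Let $h=S^\top y$ and $u_i=h_i^3-(\|h\|_4^4/n)h_i$, so that $u\perp h$. In probability, $\|h\|_4^4/n\to3\varepsilon$ and $\|u\|^2/N\to6\varepsilon^3$. Define
$$m^0=h-\tfrac13(I-S^\top S)u,$$
which satisfies $Sm^0=y$.

Given $h$, the row space of $S$ is spanned by $h$ and a uniformly random $(n-1)$-dimensional subspace of $h^\perp$. Therefore
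$$S^\top Su=\alpha u+\sqrt{\alpha(1-\alpha)}\,\|u\|\,v,$$
where $\alpha=\|Su\|^2/\|u\|^2\to\varepsilon$ and $v$ is conditionally uniform on the unit sphere of $\{h,u\}^\perp$. Realize $h$ as a normalized Gaussian vector, and $v$ as a normalized projection of an independent one. The law of large numbers shows that each empirical moment of $m^0$ converges in probability to the corresponding moment of $\sqrt\varepsilon M$, where
$$M=g-\tfrac{\varepsilon(1-\varepsilon)}3(g^3-3g)+\sqrt{\tfrac23\varepsilon^3(1-\varepsilon)}\;g'.$$
For $p=g^3-3g$ we have $\mathbb Egp=0$, $\mathbb Ep^2=\mathbb Eg^3p=6$, $\mathbb Eg^2p^2=42$ and $\mathbb Eg^5p=60$. Thus
$$\mathbb EM^2=1+\tfrac23\varepsilon^2-\tfrac23\varepsilon^3,\qquad \mathbb EM^4=3-8\varepsilon+36\varepsilon^2+O(\varepsilon^3),$$
$$\mathbb EM^6=15-120\varepsilon+O(\varepsilon^2),\qquad\mathbb EM^8=105+O(\varepsilon).$$

Set to zero the coordinates of $m^0$ that exceed $1/2$ in magnitude. W.h.p. the removed part has squared norm at most $2^{20}\sum_i(m_i^0)^{22}\le Cn\varepsilon^{10}$. Restore the equation $Sm=y$ using (F2). This adds a vector of $\ell_\infty$ norm $O(\varepsilon^{11/2})$ and Euclidean norm $O(\varepsilon^5\sqrt n)$. The resulting $m$ is admissible and lies in $[-\frac23,\frac23]^N$, where $|\phi'(t)|\le2|t|$. So w.h.p.
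$$\frac1n\sum_i\phi(m_i)\le\frac{\mathbb EM^2}2+\frac{\varepsilon\,\mathbb EM^4}{12}+\frac{\varepsilon^2\mathbb EM^6}{30}+\frac{\varepsilon^3\mathbb EM^8}{56}+O(\varepsilon^4)=\frac12+\frac\varepsilon4+\frac{\varepsilon^2}6+\frac{13\varepsilon^3}{24}+O(\varepsilon^4),$$
$$\frac12\ln\Big(1-\frac{\|m\|^2}N\Big)=-\frac\varepsilon2-\frac{\varepsilon^2}4-\frac{\varepsilon^3}2+O(\varepsilon^4).$$
Adding (2) gives $\Psi(m)\le\varepsilon^3/12+O(\varepsilon^4)$. $\blacksquare$

## C Proof of Thm. 1: Uniform Rounding

Fix $m$. All estimates below are uniform in $m$. Put
$$\eta=\varepsilon^4,\qquad q=\frac{\|m\|^2}N,\qquad r=\frac{2^{-R}e^{\Psi(m)+2\eta}}{\sqrt{R(1-q)}}.$$
Since $|\Psi(m)|\le2$, we have $Rr^2\le C4^{-R}$.

Let $\pi$ be the product law on $\{\pm1\}^N$ with mean $m$. Its entropy is $H=N\ln2-\sum_i\phi(m_i)$. Define
$$\mathcal T=\Big\{x:\ \pi(x)\le e^{-H+N^{2/3}},\ \ \big|\|x-m\|^2-N(1-q)\big|\le N^{2/3}\Big\}.$$
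Chebyshev's inequality gives $\pi(\mathcal T)\ge1/2$ for large $n$. Write $u_x=(x-m)/\|x-m\|$, $\mathcal G=\{x\in\mathcal T:\|Su_x\|\le r\}$ and $Z=\pi(\mathcal G)$.

**First moment.** For a unit vector $u$, the density of $Su$ on the unit ball is
$$\frac{\Gamma(N/2)}{\Gamma(1/2)^{n}\,\Gamma((N-n)/2)}\,(1-\|z\|^2)^{(N-n-2)/2}.\tag4$$
Let $p=\Pr(\|Su\|\le r)$, so that $\mathbb EZ\ge p/2$. By Stirling's formula,
$$\tfrac1n\ln p\ge\ln(r\sqrt R)-\tfrac{R-1}2\ln(1-\varepsilon)-Rr^2-o_n(1).$$
The choice of $r$ therefore gives $pe^H\ge e^{\eta n}$ for large $n$.

**Two points.** Let $u'$ be a unit vector with $\langle u,u'\rangle=\tau\ne\pm1$. Given $z=Su$, the restriction of $S$ to $u^\perp$ is $(I-zz^\top)^{1/2}$ times an $n\times(N-1)$ Haar frame. Hence
$$Su'=\tau z+\sqrt{1-\tau^2}\,(I-zz^\top)^{1/2}z',$$
where $z'$ has density (4) with $N-1$ in place of $N$.

If $\|z\|\le r$, the event $\|Su'\|\le r$ confines $z'$ to a set whose volume is at most $2(1-\tau^2)^{-n/2}$ times that of the centered ball of radius $r$. The density of $z'$ is radially nonincreasing, and on that ball it is at most twice (4). Thus
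$$\Pr(\|Su\|\le r,\ \|Su'\|\le r)\le4p^2(1-\tau^2)^{-n/2}.\tag5$$

**Second moment.** For $x,x'\in\mathcal T$, let $\tau=\langle u_x,u_{x'}\rangle$.

Suppose first that $1-\tau^2\le\varepsilon^7$. Then $x'$ lies within $2\sqrt{N\varepsilon^7}$ of one of the two points $m\pm(x-m)$. Two sign vectors in such a ball differ in at most $4N\varepsilon^7$ places. So for each $x$ there are at most $2e^{CN\varepsilon^7\ln R}\le e^{\eta n/4}$ such $x'$. These pairs contribute to $\mathbb EZ^2$ at most
$$p\,e^{-H+N^{2/3}}e^{\eta n/4}\le p^2e^{-\eta n/2}.$$

For the other pairs, convexity gives $-\ln(1-\tau^2)\le8\tau^2\ln R$. Put $V=\langle u_x,x'-m\rangle$. Since $\|x'-m\|^2\ge N/2$, the right side of (5) is at most $4p^2e^{N\tau^2/8}\le4p^2e^{V^2/4}$. For $x'\sim\pi$, Hoeffding's inequality gives $\Pr(V^2/4\ge s)\le2e^{-2s}$. Hence
$$\mathbb Ee^{V^2/4}\le3,\qquad\mathbb E\big[e^{V^2/4};\,V^2/4\ge s\big]\le4e^{-s}.$$
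It follows that $\mathbb EZ^2\le13p^2$. Taking $s=N/(8k^2)$ also shows that, for each fixed $k$, the pairs in $\mathcal G^2$ with $|\tau|\ge1/k$ have expected $\pi\otimes\pi$ mass $o_n(1)p^2$.

By the Paley–Zygmund inequality, $\Pr(Z\ge p/4)\ge1/208$. Combine this with Markov's inequality. With probability at least $1/300$ over $S$, a sample of $k$ independent points from $\pi(\cdot\mid\mathcal G)$ has all pairwise $|\tau|<1/k$ with positive probability. For such points the matrix $Q=[u_{x_1},\dots,u_{x_k}]$ satisfies $\|Q\|^2\le2$.

**Uniformity.** Define
$$f_m(S)=\min\Big\{k^{-1/2}\|SQ\|_F:\ Q=[u_{x_1},\dots,u_{x_k}],\ x_j\in\mathcal T,\ \|Q\|^2\le2\Big\}.$$
This function is $\sqrt{2/k}$-Lipschitz, and $\Pr(f_m\le r)\ge1/300$. For fixed $t\in(0,1)$ and large $n$, (F1) gives
$$\Pr(f_m>r+2t)\le2e^{-cNkt^2/2}.$$
Choose $k=k(t)$ large enough for a union bound over the at most $(3/t)^N$ vectors $m$ with coordinates in $t\mathbb Z$. W.h.p., each of them has an $x\in\mathcal T$ with $\|Su_x\|\le r+2t$.

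Round an arbitrary $m$ toward zero onto this grid. This moves $Sm$ by at most $t\sqrt N$, and it changes $\Psi$ by an amount that tends to zero with $t$, uniformly in $m$ and $n$. Taking $t$ small in terms of $R$ absorbs all the errors into the remaining factor $e^\eta$. $\blacksquare$

## D Proof of Lemma 3: Headers and Gaussian Inputs

Here $R>0$ is arbitrary. We use $\mathbb E(\|G\|-\sqrt n)^2\le2$.

**Lower bound.** Let $\mathcal C_l$ be the part of $\mathcal C$ with header $l$. Each $\operatorname{dist}(G,\mathcal C_l)$ is a $1$-Lipschitz function of $G$. By Gaussian concentration it has variance at most $1$, and
$$\min_l\mathbb E\operatorname{dist}(G,\mathcal C_l)\le\mathbb E\operatorname{dist}(G,\mathcal C)+\sqrt{2\ln L}\le\sqrt n\,\big(d(\mathcal C)+o_n(1)\big).$$
For the best $l$, append $b_l$ as an extra column. Then add $\lceil1/R\rceil$ zero rows, and zero columns as needed, to restore the rate. This shows $\sqrt{D_{\rm lin}(R)}\le d(\mathcal C)+o_n(1)$.

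**Upper bound.** Fix a matrix $S_0$ with $n_0$ rows, $\lfloor n_0R\rfloor$ columns and Gaussian distortion $D_0$. Let $S$ be block diagonal with $\lfloor n/n_0\rfloor$ copies of $S_0$, padded with zeros to size $n\times N$. Then $\mathbb E\operatorname{dist}(G,\mathcal C(S))^2\le nD_0+n_0$.

Fix $t\in(0,1)$ and $\|y\|=\sqrt n$. For a uniformly random rotation $O$ and large $n$, concentration on the sphere gives
$$\Pr\Big(\operatorname{dist}(y,\mathcal C(OS))>\sqrt n(\sqrt{D_0}+t)\Big)\le e^{-ct^2n}.$$
Take $\lceil Ct^{-2}\ln(3/t)\rceil$ independent rotations. By a union bound, w.h.p. each point of a $t\sqrt n$-net of the sphere is within this distance of $\mathcal C(OS)$ for at least one of them.

Let the header specify a rotation and a gain in $t\mathbb Z\cap[0,1]$. Then $d(\mathcal C)\le\sqrt{D_0}+3t$, and $L$ does not depend on $n$. For each header, the nearest codeword is found by one rotation and a search of constant size in each block. $\blacksquare$

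## E Proof of Thm. 2: Optimal Efficiency with a Short Header

By Lemma 3 it suffices to estimate $D_{\rm lin}(R)$.

### E.1 Upper bound

Let $S$ be a Haar frame and $y$ an independent uniform point on the sphere of radius $\sqrt n$. By Lemma 2 and Thm. 1, w.h.p.
$$\operatorname{dist}(y,\mathcal C(S))\le\sqrt n\,2^{-R}e^{\varepsilon^3/12+C\varepsilon^4}.$$
The distance never exceeds $\sqrt n+\sqrt N$. So the same bound holds in root mean square, up to a factor $1+o_n(1)$, and $y$ can be replaced by $G$. Some realization of $S$ does at least as well as the average.

### E.2 Structure of nearly optimal codes

Let $S\in\mathbb R^{n\times N}$ be arbitrary, with any $n$ and $N$. Let $SX$ be the codeword nearest to $G$, and let $P$ be the law of $X$. Put
$$W=G-SX,\qquad D=\mathbb E\|W\|^2/n,\qquad\Delta=N\ln2+\tfrac n2\ln D.$$

**Lemma 4.** *(a) $\mathrm{KL}(P\|U)+\mathrm{KL}(W/\sqrt D\,\|\,\gamma)\le\Delta$.*

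*(b) The eigenvalues $\nu_k$ of $SS^\top$ satisfy $\sum_k\min\{1,(\nu_k-1)^2\}\le C(\Delta+nD)$.*

*Proof.* (a) The two divergences equal $N\ln2-H(X)$ and $\frac n2\ln(2\pi eD)-h(W)$. Now use $h(W)\ge h(G\mid X)=h(G)-H(X)$.

(b) Let $e_k$ be the eigenvectors and $v_k=\mathbb E\langle SX,e_k\rangle^2$. The triangle inequality in $L^2$ gives $\sum_k(\sqrt{v_k}-1)^2\le nD$. For $\nu_k>0$, the vectors $f_k=S^\top e_k/\sqrt{\nu_k}$ are orthonormal, and $t_k:=\mathbb E\langle X,f_k\rangle^2=v_k/\nu_k$.

For symmetric $A$ with $\|A\|\le c$, the Hanson–Wright bound [19, §6.2] states that $\ln\mathbb E_Ue^{x^\top Ax-\operatorname{tr}A}\le C\|A\|_F^2$. Take $A=c'\sum_k\theta_kf_kf_k^\top$, where $\theta_k$ is $t_k-1$ clipped to $[-1,1]$ and $c'$ is small. The inequality $\mathbb E_PF\le\mathrm{KL}(P\|U)+\ln\mathbb E_Ue^F$ then yields $\sum_k\theta_k^2\le C\Delta$.

If $|\sqrt{v_k}-1|\le0.1$, then $\nu_k>0$. If also $|\theta_k|\le0.1$, then $|\nu_k-1|\le C(|\sqrt{v_k}-1|+|\theta_k|)$. At most $C(\Delta+nD)$ indices violate one of these two conditions. $\square$

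### E.3 Lower bound at high rate

Let $N\le nR$. We may assume $\frac12\ln(4^RD)\le\varepsilon^3$, so that $\Delta\le n\varepsilon^3$ and $D\le2\cdot4^{-R}$. It suffices to prove $\Delta\ge(1-o(1))n\varepsilon^3/12$.

Project $S$ and $G$ onto the eigenvectors with $\nu_k\le2$, keeping $X$, $n$, $D$ and $\Delta$ unchanged. By Lemma 4, the new matrix $\Sigma=SS^\top$ satisfies
$$\|\Sigma-I\|\le1,\qquad\|\Sigma-I\|_F^2\le Cn\varepsilon^3,\qquad\operatorname{tr}\Sigma=(1+o(1))n.$$

**Step 1: a test function.** Let $s_j$ be the columns of $S$ and $a_j=\|s_j\|^2\le2$. Sums over $i$ omit zero columns. Define
$$\hat s_i=\frac{s_i}{\|s_i\|},\quad b_{ij}=\langle\hat s_i,s_j\rangle,\quad v_i=\sum_jb_{ij}^2\le2,\quad w_i=\min\{a_i^2,2\varepsilon a_i\},\quad\kappa=\sum_{i,j}w_ib_{ij}^4 .$$
We have $\min\{u^4,2u^3\}\ge4u-3$ for $u\ge0$. Taking $u=a_i/\varepsilon$ gives
$$\kappa\ge\sum_iw_ia_i^2\ge\varepsilon^3(4\operatorname{tr}\Sigma-3n)=(1-o(1))n\varepsilon^3.\tag6$$
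Moreover, $\sum_iw_i\hat s_i\hat s_i^\top\preceq2\varepsilon\Sigma\preceq4\varepsilon I$. Hence $\sum_iw_i\le4\varepsilon n$ and $\sum_iw_ib_{ij}^2\le4\varepsilon a_j$. By Cauchy–Schwarz, for all reals $z_i$,
$$\sum_j\Big(\sum_iw_ib_{ij}z_i\Big)^2+\sum_j\Big(\sum_iw_ib_{ij}^2z_i\Big)^2\le24\varepsilon\sum_iw_iz_i^2.\tag7$$

For a function $\psi$ on $\mathbb R$, put $f_\psi(x)=\sum_iw_i\psi(y_i)$, where $y_i=\langle\hat s_i,Sx\rangle=\sum_jb_{ij}x_j$. Let $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$.

**Step 2: mean and variance under $U$.** Let $\mathrm{He}(t)=t^4-6t^2+3$. The multilinear expansion of $\mathrm{He}(y_i)$ has:

- constant term $3(v_i-1)^2-2\sum_jb_{ij}^4$;
- coefficient $\alpha_{ij}b_{ik}+\alpha_{ik}b_{ij}$ at $x_jx_k$, where $\alpha_{ij}=b_{ij}\big(6(v_i-1)-8b_{ij}^2\big)$;
- coefficient $24\,b_{ij}b_{ik}b_{il}b_{im}$ at $x_jx_kx_lx_m$.

Since $v_i-1=\hat s_i^\top(\Sigma-I)\hat s_i$, we have $\sum_iw_i(v_i-1)^2\le4\varepsilon\|\Sigma-I\|_F^2=o(\kappa)$. Thus $\mathbb E_Uf_{\rm He}=-(2+o(1))\kappa$.

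Apply (7) for each $j$ with $z_i=\alpha_{ij}$. The squared degree-two coefficients of $f_{\rm He}$ sum to at most $C\varepsilon\sum_{i,j}w_i\alpha_{ij}^2\le C\varepsilon\kappa$.

The squared degree-four coefficients sum to at most
$$24\sum_{i,i'}w_iw_{i'}(\hat s_i^\top\Sigma\hat s_{i'})^4.$$
With $I$ in place of $\Sigma$, the double sum is at most $\kappa$, because $w_{i'}\le a_{i'}^2$. With $\Sigma-I$ in place of $\Sigma$, bounding fourth powers by squares shows that it is at most $16\varepsilon^2\|\Sigma-I\|_F^2=o(\kappa)$. Minkowski's inequality in the weighted $\ell_4$ norm gives $\operatorname{Var}_Uf_{\rm He}\le(24+o(1))\kappa$.

**Step 3: truncation.** Let $\psi(t)=\mathrm{He}(t)\chi(t/\ln R)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The first three derivatives of $\psi$ are bounded by $K=C\ln^4R$.

For $\zeta=\mathrm{He}-\psi$, the quantities $|\zeta(t)|$, $|\zeta'(t)|$ and $\sup_{|s-t|\le3}|\zeta''(s)|$ are at most
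$$\Xi(t)=Ct^4\,\mathbf 1\{|t|\ge\ln R-3\}.$$
Subgaussian tails give $\mathbb E_U\Xi(y_i)^2\le\varepsilon^{10}$ and $\mathbb E\,\Xi(g)^2\le\varepsilon^{10}$. By Taylor's theorem,
$$|\partial_jf_\zeta|\le\Big|\sum_iw_ib_{ij}\zeta'(y_i)\Big|+\sum_iw_ib_{ij}^2\,\Xi(y_i).$$
The Poincaré inequality $\operatorname{Var}_Uf\le\mathbb E_U\sum_j(\partial_jf)^2$ and (7) show that $\operatorname{Var}_Uf_\zeta=o(\kappa)$. Also $|\mathbb E_Uf_\zeta|\le4n\varepsilon^6$.

Write $f=f_\psi$. Comparing $SX$ with $G$ and using $\mathbb E\,\mathrm{He}(g)=0$, we get $|\mathbb E_Pf|\le4K\varepsilon n\sqrt D+4n\varepsilon^6=o(\kappa)$. In summary,
$$\mathbb E_Pf-\mathbb E_Uf=(2+o(1))\kappa,\qquad\operatorname{Var}_Uf\le(24+o(1))\kappa.\tag8$$

**Step 4: an entropy inequality.** For $A\subseteq[N]$, let $F_A$ denote a function $F$ averaged uniformly over the coordinates outside $A$. Order the coordinates by independent uniform times, and let $A_j$ be the set of predecessors of $j$. Telescoping gives
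$$f(x)-\mathbb E_Uf=\sum_jx_j\,(\partial_jf)_{A_j}(x).\tag9$$
For any fixed order, the chain rule and $\phi(t)\ge t^2/2$ give
$$\sum_j\mathbb E\big(\mathbb E[X_j\mid X_{A_j}]\big)^2\le2\,\mathrm{KL}(P\|U)\le2\Delta.\tag{10}$$

Draw $p$ uniformly from $[0,1]$, and let $A$ contain each index independently with probability $p$. Then $A\setminus\{j\}$ has the law of $A_j$, and $\partial_jf$ does not depend on $x_j$. For a law $P'$ on the cube, define
$$\mathcal V(P')=\mathbb E_A\,\mathbb E_{x\sim P'}\sum_j(\partial_jf)_A(x)^2.$$
Cauchy–Schwarz in (9), and orthogonality of its terms under $U$, yield
$$(\mathbb E_Pf-\mathbb E_Uf)^2\le2\Delta\,\mathcal V(P),\qquad\mathcal V(U)=\operatorname{Var}_Uf.\tag{11}$$

**Step 5: comparing $\mathcal V(P)$ with $\mathcal V(U)$.** Taylor's theorem gives
$$\partial_jf(x)=\sum_iw_i\big[b_{ij}\psi'(y_i)-x_jb_{ij}^2\psi''(y_i)\big]+r_j(x),\qquad|r_j|\le CK\sum_iw_i|b_{ij}|^3 .$$
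By Cauchy–Schwarz, $\sum_jr_j^2\le CK^2\varepsilon\kappa$. Apply (7) to the increments of $\psi'$ and $\psi''$, and use $\sum_iw_ib_{ij}^2\le4\varepsilon a_j$ where the factor $x_j$ changes. For all sign vectors $x,x'$ this gives
$$\sum_j\big(\partial_jf(x)-\partial_jf(x')\big)^2\le CK^2\Big[\varepsilon^2\|S(x-x')\|^2+\varepsilon^2\sum_{j:\,x_j\ne x_j'}a_j+\varepsilon\kappa\Big].\tag{12}$$

Couple $X\sim P$ and $X'\sim U$ one coordinate at a time in the natural order, independently of $A$. Arrange that, given the past, $X_j\ne X'_j$ with probability $|\beta_j|/2$, where $\beta_j=\mathbb E[X_j\mid X_{<j}]$. By (10) and $\sum_ja_j^2\le4n$,
$$\sum_ja_j\mathbb E|\beta_j|\le\sqrt{8n\Delta}\le Cn\varepsilon^{3/2}.$$
The variables $X_j-X_j'-\beta_j$ are martingale differences with variances at most $2\mathbb E|\beta_j|$. So for every $A$,
$$\mathbb E\Big\|\sum_{j\in A}(X_j-X_j')s_j\Big\|^2\le8\Delta+4\sum_ja_j\mathbb E|\beta_j|\le Cn\varepsilon^{3/2}.$$
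Fill the coordinates outside $A$ with the same uniform signs in both vectors. Then (12), with the Jensen and Minkowski inequalities, gives
$$\Big(\sqrt{\mathcal V(P)}-\sqrt{\mathcal V(U)}\Big)^2\le CK^2\big(n\varepsilon^{7/2}+\varepsilon\kappa\big)=o(\kappa).$$

Now (8) and (11) give $(4-o(1))\kappa^2\le(48+o(1))\Delta\kappa$. By (6), $\Delta\ge(1-o(1))n\varepsilon^3/12$.

### E.4 Strict inequality at every rate

Lemma 4(a) gives $D_{\rm lin}(R)\ge4^{-R}$. Suppose that equality holds for some $R>0$. For any $\delta>0$, choose $S$ with $4^{-R}\le D\le4^{-R}e^{2\delta}$, so that $\Delta\le\delta n$.

Talagrand's inequality [20] bounds the squared Wasserstein distance to $\gamma$ by twice the divergence from $\gamma$. By Lemma 4(a), $W/\sqrt D$ can therefore be coupled with a standard Gaussian vector at mean squared distance at most $2\delta n$.

Define $\mathcal C_1=\mathcal C(S)$ and $\mathcal C_{k+1}=\mathcal C_1+\sqrt D\,\mathcal C_k$. Then $\mathcal C_k$ has a linear decoder with $kN\le\lfloor nkR\rfloor$ bits. Its normalized root mean square error $e_k$ satisfies
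$$e_1=\sqrt D,\qquad e_{k+1}\le\sqrt D\,\big(e_k+\sqrt{2\delta}\big).$$
Letting $\delta\to0$ gives $D_{\rm lin}(kR)\le4^{-kR}$ for every $k$. For large $k$ this contradicts §E.3. $\blacksquare$

## F Proof of Thm. 3: Optimal Efficiency without a Header

The upper bound follows from Lemma 1 and Thm. 1. For the lower bound, we show that the smoothed codebook has low density at sparse combinations of its columns, and that a good covering cannot.

### F.1 The density at sparse combinations

**Lemma 5.** *There is an absolute constant $C_1$, and for each $\theta\in(0,\frac14]$ there is $\alpha(\theta)>0$, such that the following holds. Let $B$ be a matrix with $k$ rows whose columns satisfy $\|b_j\|^2\le\alpha(\theta)$. Let $\sigma^2\ge\theta$, and suppose that $\Sigma=BB^\top+\sigma^2I$ satisfies $\|\Sigma-I\|\le\theta$. Let $\mu$ be the density of $BX+\sigma G$, where $X\sim U$.*

*For $\delta\in(0,1)$, let the $\xi_j$ be independent with law $\mathcal N(0,1/\delta)$ with probability $\delta$, and zero otherwise. Let $Y=(1+\theta)^{-1/2}B\xi+Z$, where $Z$ is an independent centered Gaussian vector with covariance $I-BB^\top/(1+\theta)$. Then $Y$ has covariance $I$, and*
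$$\mathbb E\ln\frac{\mu(Y)}{\gamma(Y)}\le-\Big(\frac12-C_1\theta\Big)\sum_j\|b_j\|^4+k\sqrt\delta .$$

*Proof.* Discard zero columns. Put $c_j=\Sigma^{-1/2}b_j$, $a_j=\|c_j\|^2$ and $\tau=1-\theta/2$. Then $|a_j/\|b_j\|^2-1|\le2\theta$, and
$$\sum_jc_jc_j^\top=I-\sigma^2\Sigma^{-1}\preceq\tau I.$$

Fix $y$. Let $h_j=\langle\Sigma^{-1}b_j,y\rangle$, and let $\gamma_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. The Laplace transform of $\mu$ is $e^{\sigma^2z^\top z/2}\prod_j\cosh(b_j^\top z)$. Invert it along $z\in\Sigma^{-1}y+\mathrm i\mathbb R^k$ and take absolute values. Since $|\cosh(h+\mathrm iu)|^2=\cosh^2h-\sin^2u$, we obtain
$$\frac{\mu(y)}{\gamma_\Sigma(y)}\le\prod_j\big(e^{-h_j^2/2}\cosh h_j\big)\cdot\mathbb E\prod_je^{u_j^2/2}\Big(1-\frac{\sin^2u_j}{\cosh^2h_j}\Big)^{1/2},\qquad u_j=\langle G,c_j\rangle.$$

The Brascamp–Lieb inequality in Ball's form [16] states that
$$\mathbb E\prod_jF_j(\langle G,e_j\rangle)^{p_j}\le\prod_j\big(\mathbb EF_j(g)\big)^{p_j}$$
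for $F_j\ge0$, $p_j>0$ and unit vectors with $\sum_jp_je_je_j^\top=I$. Adding constant factors extends it to $\sum_jp_je_je_j^\top\preceq I$. With $p_j=a_j/\tau$, it bounds the expectation above by $\prod_jJ(h_j,a_j)^{a_j/\tau}$, where
$$J(h,a)=\mathbb E\exp\Big(\frac\tau{2a}\big[ag^2+\ln\big(1-s\sin^2(\sqrt a\,g)\big)\big]\Big),\qquad s=\cosh^{-2}h.$$

We estimate $J$ for $a$ small in terms of $\theta$. The event $|g|>a^{-1/4}$ contributes at most $\mathbb E[e^{\tau g^2/2};|g|>a^{-1/4}]\le a^2$. For $|u|\le a^{1/4}$, using $\frac s3-\frac{s^2}2\le-\frac16+(1-s)$, we have
$$u^2+\ln(1-s\sin^2u)\le(1-s)u^2+\Big(\frac s3-\frac{s^2}2\Big)u^4+Cu^6\le(1-s)(1+\sqrt a)u^2-\Big(\frac16-C\sqrt a\Big)u^4 .$$
Put $\tau'=\tau(1+\sqrt a)<1$ and $\beta=\tau'(1-s)$. Rescaling $g$ by $(1-\beta)^{-1/2}\ge1$ gives
$$J\le(1-\beta)^{-1/2}\,\mathbb Ee^{-\tau a(1-C\sqrt a)g^4/12}+a^2\le(1-\beta)^{-1/2}\Big(1-\frac{\tau a}4+Ca^{3/2}\Big).$$
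The weighted AM–GM inequality gives $1-\beta\ge s^{\tau'}\ge e^{-\tau'h^2}$. Therefore
$$\ln\frac{\mu(y)}{\gamma_\Sigma(y)}\le\sum_j\Big[\ln\cosh h_j-\frac{h_j^2}2+\frac{a_j(1+\sqrt{a_j})}2h_j^2-\frac{a_j^2}4+Ca_j^{5/2}\Big].\tag{13}$$

Now take $y=Y$. The variance $v_j=\|\Sigma^{-1}b_j\|^2$ of $h_j$ satisfies $|v_j/a_j-1|\le2\theta$. Write $h_j=\ell_j\xi_j+h_j'$, where $\ell_j=a_j/\sqrt{1+\theta}$. Given the support of $\xi$, the variable $h_j'$ is centered Gaussian, and its conditional variance has mean $v_j'=v_j-\ell_j^2$.

The function $\ln\cosh$ is $1$-Lipschitz, $z\mapsto\ln\cosh\sqrt z$ is concave, and $\ln\cosh z\le z^2/2-z^4/12+Cz^6$. Hence
$$\mathbb E\ln\cosh h_j\le\ell_j\mathbb E|\xi_j|+\mathbb E\ln\cosh\big(\sqrt{v_j'}\,g\big)\le a_j\sqrt\delta+\frac{v_j-\ell_j^2}2-\frac{v_j'^2}4+Ca_j^3 .$$
The $j$th term of (13) thus has expectation at most
$$a_j\sqrt\delta+\Big(-\frac12-\frac14+\frac12-\frac14+C(\theta+\sqrt{a_j})\Big)a_j^2 .$$
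Choose $\alpha(\theta)\le\theta^2$ and use $\sum_ja_j\le k$. Finally, $\mathbb E\ln(\gamma_\Sigma/\gamma)(Y)=-\mathrm{KL}(\gamma\|\gamma_\Sigma)\le0$, because $Y$ has covariance $I$. $\square$

### F.2 Lower bound

Take a codebook with $L=1$ and radius $d$, and put $\Gamma=n\ln(2^Rd)$. The volume bound gives $\Gamma\ge0$, and we may assume $\Gamma\le n\varepsilon$. Append the offset as a column. This gives a matrix $S$ with $N+1$ columns $s_j$ and $d(\mathcal C(S))\le d$.

**A covering has high density.** The density $\mu_0$ of $SX+dG$, with $X\sim U$, satisfies
$$\ln\frac{\mu_0(y)}{\gamma(y)}\ge-\Gamma-\ln2-\frac{\operatorname{dist}(y,\mathcal C(S))^2}{2d^2}+\frac{\|y\|^2}2.\tag{14}$$
Let $E$ be a subspace with projection $P_E$, and let $t\in(0,1)$. The channel $y\mapsto\sqrt t\,P_Ey+\sqrt{1-t}\,P_EG$ maps $\gamma$ to the standard Gaussian law on $E$. It maps $\mu_0$ to the density $\mu$ of Lemma 5, with
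$$B=\sqrt t\,P_ES,\qquad\sigma^2=1-t+td^2.$$

Suppose that the hypotheses of Lemma 5 hold, and take its vector $Y$ with $\delta=\varepsilon^4$. Let $\tilde Y=\sqrt t\,Y+Z'$, where $Z'\sim\mathcal N(0,I-tP_E)$ is independent of $Y$. Bayes' rule gives $(\mu/\gamma)(Y)=\mathbb E[(\mu_0/\gamma)(\tilde Y)\mid Y]$. By Jensen's inequality,
$$\mathbb E\ln(\mu/\gamma)(Y)\ge\mathbb E\ln(\mu_0/\gamma)(\tilde Y).$$

We can write $\tilde Y=A\zeta$, where $AA^\top=I_n$ and $\zeta$ has independent symmetric coordinates with unit variance and fourth moments at most $3/\delta$. So $\mathbb E\|\tilde Y\|^2=n$ and $\operatorname{Var}\|\tilde Y\|^2\le3n/\delta$, which gives $\mathbb E(\|\tilde Y\|-\sqrt n)^2\le3/\delta$. The covering property now yields
$$\mathbb E\operatorname{dist}(\tilde Y,\mathcal C(S))^2\le\big(d\sqrt n+\sqrt{3/\delta}\big)^2.$$
Combining this with (14) and Lemma 5, we obtain
$$\Big(\frac12-C_1\theta\Big)t^2\sum_j\|P_Es_j\|^4\le\Gamma+n\varepsilon^2+n\,o_n(1).\tag{15}$$

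**Choice of the subspace.** Let $\theta_0=\min\{\frac14,\frac1{4C_1}\}$ and fix $\theta\le\theta_0$. Take $R$ large enough that $d^2\le\theta/2$. Let $E_1$ be spanned by the eigenvectors of $SS^\top$ with $|\nu_k-1|\le\theta/2$.

The Gaussian distortion of $S$ is at most $d^2+o_n(1)$. So Lemma 4(b) shows that $E_1$ has codimension at most $Cn\varepsilon/\theta^2$. For every $E\subseteq E_1$ and every $t$, the matrix $\Sigma=BB^\top+\sigma^2I$ on $E$ satisfies $\|\Sigma-I\|\le\theta$. Also $\|P_{E_1}s_j\|^2\le2$ for all $j$.

First apply (15) on $E_1$, with $\theta_0$ in place of $\theta$ and $t=\frac12\min\{1,\alpha(\theta_0)\}$. This gives $\sum_j\|P_{E_1}s_j\|^4\le Cn\varepsilon$. Hence at most $Cn\varepsilon/\alpha(\theta)^2$ columns have $\|P_{E_1}s_j\|^2>\alpha(\theta)$. Let $E_2$ be the subspace of $E_1$ orthogonal to these columns. Then $\dim E_2\ge n(1-C_\theta\varepsilon)$, where $C_\theta$ depends only on $\theta$.

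Now apply (15) on $E_2$ with $t=1-\theta$. By Cauchy–Schwarz,
$$\sum_j\|P_{E_2}s_j\|^4\ge\frac{\big(\sum_j\|P_{E_2}s_j\|^2\big)^2}{N+1}\ge\frac{(1-\theta)^2(\dim E_2)^2}{N+1}.$$
Letting $n\to\infty$, we conclude that
$$\ln\rho_{\rm lin}(R)\ge\Big(\frac12-C_1\theta\Big)(1-\theta)^4(1-C_\theta\varepsilon)^2\,\varepsilon-\varepsilon^2 .$$
Let $R\to\infty$ and then $\theta\to0$. This gives $\liminf_{R\to\infty}R\ln\rho_{\rm lin}(R)\ge\frac12$. $\blacksquare$
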